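\documentclass[11pt]{amsart}
\usepackage{amssymb,latexsym,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\example}{{\it Example: }}
\newcommand{\remarkr}{{\it Remark: }}
\newcommand{\Problem}{{\it Problem: }}
\newcommand{\claim}{{\it Claim: }}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title[The Unique Local Minimum Property]
{Fundamental Groups of Compact Sets with the \\
Unique Local Minimum Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{nearest point problem, spurious local minimum, Eckart-Young theorem, two-piece property, taut submanifold, Wirtinger presentation, nilpotent group}

\subjclass[2020]{Primary: 53C40, 90C26; Secondary: 14P15, 57M05, 58E05}

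\maketitle

\section*{Abstract}

A closed set in euclidean space has the unique local minimum property if, for a dense set of data points, the distance to the data point has exactly one local minimum on the set. The matrices of rank at most $k$ have this property. This paper is about the following question.
\smallskip

\Problem Which fundamental groups can such a set have?
\smallskip

The answer depends on the regularity of the set. For compact real analytic sets, with singularities allowed, we find all the groups. They are the groups with a finite twisted Wirtinger presentation, that is, the groups of knotted and linked surfaces in $\real^4$. For a compact real analytic submanifold without boundary, of any dimension and codimension, the group must be nilpotent and its center must have finite index. For compact $C^\infty$ hypersurfaces, every finitely presented group occurs. In particular, many constraint manifolds have spurious local minima no matter how they are analytically embedded.

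\section*{Table of Contents}

\begin{itemize}
\item Introduction
\item Setting Up the Nearest Point Map
\item The Groups of Analytic Sets
\item The Groups of Analytic Manifolds
\item The Groups of Smooth Manifolds
\item Appendix: Background Results
\item References
\end{itemize}

\section{Introduction}

Our setting is $\real^N$ with its usual inner product. Let $X$ be a nonempty closed subset. For $a\in\real^N$ put $f_a(x):=|x-a|^2/2$.

\smallskip
\Problem {\bf Nearest point.} Given the data point $a$, minimize $f_a$ on $X$.
\smallskip

We say that $X$ has the {\bf unique local minimum property} if $f_a$ has exactly one local minimum on $X$ for every $a$ in a dense subset of $\real^N$. If the property fails, there is an open set of data with at least two local minima.

The name comes from Driessel(2007), who studied a flow for low rank approximation and established the property for the matrices of rank $k$. It passes to the matrices of rank at most $k$, since a matrix of smaller rank, if it differs from the data, can be improved by a small step of rank one. His other examples were convex sets, the circle, and the symmetric matrices with a prescribed spectrum (Chu and Driessel(1990)). He stressed that such problems are exceptional, and that their critical points should be read as information about the constraint set. We ask how much information there is.

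\smallskip
\Problem {\bf Topology of the constraint set.} Which groups are fundamental groups of sets with the unique local minimum property?
\smallskip

A restriction on the group is an obstruction that cannot be removed by reweighting the least squares problem or by choosing another embedding of the same regularity.

An {\bf analytic set} is a closed subset of $\real^N$ that is locally the zero set of real analytic functions. Submanifolds and hypersurfaces have no boundary. A {\bf twisted Wirtinger presentation} is a presentation in which every relation has the form
$$
x_i=w\,x_j^{\pm1}w^{-1},
$$
where $x_i$ and $x_j$ are generators, possibly equal, and $w$ is a word. The empty presentation is allowed. The finite presentations of this kind are known to describe the fundamental groups of complements of closed surfaces in $\real^4$. (See Simon(1980) and Kamada(2017).)

\begin{thm}\label{sets}{\bf Analytic sets.}
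A group is the fundamental group of a compact analytic set with the unique local minimum property if and only if it has a finite twisted Wirtinger presentation. The ``only if'' part also holds for every real algebraic set, compact or not.
\end{thm}

So free groups, braid groups and knot groups occur. On the other hand, the first homology must have the form $\ints^r\oplus(\ints/2)^s$, and it vanishes only if the set is simply connected. For instance, the unitary $m$ by $m$ matrices modulo scalars have fundamental group $\ints/m$. For $m\geq3$, no real algebraic set with their homotopy type has the property.

Without singularities, the list becomes much shorter.

\begin{thm}\label{manifolds}{\bf Analytic manifolds.}
Let $M\subset\real^N$ be a compact real analytic submanifold of dimension $n$ with the unique local minimum property. Then $\pi_1(M)$ is nilpotent. It can be generated by $n$ elements, and its center has index at most $2^nn!$.
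\end{thm}

The two theorems together show that such a group, if it is finite, is a $2$-group. A group whose center has finite index has a finite commutator subgroup, so if it is torsion free then it is free abelian. Hence an aspherical $M$ must have the homotopy type of a torus.

Here is an example from linear algebra. The \emph{ordered} systems of $m$ orthogonal lines in $\real^m$ form an isospectral manifold, and so they have an embedding with the property. The \emph{unordered} systems form a manifold whose fundamental group maps onto the symmetric group on $m$ letters. For $m\geq3$, no analytic embedding of this manifold has the property. The case $m=3$ is the space of octahedral frames, whose nearest point problem is used in mesh generation (Palmer, Bommes and Solomon(2020)).

Both theorems fail completely without analyticity.

\begin{thm}\label{smooth}{\bf Smooth manifolds.}
Let $K$ be a finite connected simplicial complex and let $j$ be a positive integer. Then some euclidean space contains a compact $C^\infty$ hypersurface $M$ that has the unique local minimum property and admits a map $M\to K$ inducing isomorphisms on $\pi_i$ for $i\leq j$. In particular, every finitely presented group is the fundamental group of such a hypersurface.
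\end{thm}

The closest earlier work concerns stronger conditions. Requiring a unique local maximum as well gives the spherical two-piece property of Banchoff(1970). (The hypersurfaces of Theorem \ref{smooth} have this property too.) Requiring the least possible number of critical points of every index gives the taut submanifolds of Carter and West(1972). For a current survey see Cecil(2026). Kuiper(1984) studied taut sets in three dimensions, Pinkall and Thorbergsson(1989) listed the taut $3$-manifolds, and Thorbergsson(1988) found homological obstructions to tautness. Chi(2011) shows that compact taut submanifolds are algebraic. Given that result, Theorem \ref{manifolds} applies to all of them, and it appears to be new in this case too.

Nilpotent fundamental groups were obtained by Grove and Halperin(1987) for compact Dupin hypersurfaces with constant multiplicities. They were obtained for the generic leaves of closed singular Riemannian foliations of compact simply connected manifolds by Galaz-Garcia and Radeschi(2015) and Khalili Samani and Radeschi(2022). Those proofs use circle bundles over strata of codimension two. Our hypothesis controls only the first focal point on each normal line, the multiplicities may vary, and there need be no such bundles. Instead we continue circles analytically through the places where principal curvatures cross.

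\remarkr We do not determine which nilpotent groups occur in Theorem \ref{manifolds}. We also do not know whether every group in Theorem \ref{sets} occurs for an algebraic set.

{\it Contents summary:} In the section ``Setting up the nearest point map'' we show that the data with several nearest points form a set of codimension at least two. The next three sections prove the three theorems, in order. The appendix states the results that we quote. We also use general position, elementary Morse theory (Milnor(1963)) and elementary group theory (Robinson(1996)).

\section{Setting Up the Nearest Point Map}

Adding zero coordinates does not affect the property, so we may assume $N\geq4$. Let $\mu(a)$ be the minimum of $f_a$ on $X$, and let $P(a)$ be the set where it is attained. Let $C$ be the set of $a$ for which $P(a)$ has more than one point. For $a\notin C$, write $P(a)=\{p(a)\}$.

By compactness, any neighborhood of $P(a)$ contains $P(b)$ for all $b$ near $a$. In particular $p$ is continuous. Every point of the segment from $a$ to $p(a)$ has $p(a)$ as its only nearest point. Hence $p:\real^N\setminus C\to X$ is a deformation retraction.

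Let $\sigma$ be a submanifold of $\real^N$. Call $b\in\sigma$ {\bf ordinary} if the restriction of $\mu$ to $\sigma$ is differentiable at $b$. Since $\mu$ is locally Lipschitz, almost every point of $\sigma$ is ordinary. For $x\in P(b)$, the function $a\mapsto f_a(x)-\mu(a)$ is nonnegative and vanishes at $b$. So at an ordinary point the derivative of $\mu$ along $w\in T_b\sigma$ is $\langle b-x,w\rangle$. It follows that
\begin{equation}\label{perp}
x-x'\perp T_b\sigma\qquad\text{for all }x,x'\in P(b).
\end{equation}
Taking $\sigma=\real^N$, we see that $C$ has measure zero.

\begin{prop}\label{global}{\bf Local minima are global.}
The set $X$ has the unique local minimum property if and only if, for every $a$, every local minimum of $f_a$ on $X$ is global.
\end{prop}

\begin{proof}
The ``if'' part holds because $C$ has measure zero. Conversely, let $x$ be a local minimum of $f_a$. Put $a_t:=x+t(a-x)$. For every real $t$,
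\begin{equation}\label{ray}
f_{a_t}=tf_a+(1-t)f_x+\text{constant}.
\end{equation}
Fix $t$ with $0<t<1$. Then $x$ is the only minimizer of $f_{a_t}$ on $X\cap B$, for some closed ball $B$ about $x$. Choose data $b_i\to a_t$ having a unique local minimum, and let $x_i$ minimize $f_{b_i}$ on $X\cap B$. Then $x_i\to x$. For large $i$, the point $x_i$ is a local minimum on $X$ and hence lies in $P(b_i)$. Thus $x\in P(a_t)$. Now let $t\to1$.
\end{proof}

In the rest of this section, $X$ is an analytic set with the unique local minimum property. The claim in the next proof is a form of Kuiper's principle that top-sets inherit the two-piece property.

\begin{prop}\label{small}{\bf Small sets of nearest points.}
If $P(a)$ lies in an affine subspace of dimension three, then it is a point, a round circle or a round $2$-sphere.
\end{prop}

\begin{proof}
Write $P:=P(a)$.

\claim A strict local maximum $x$ of a linear function $\ell=\langle u,\cdot\rangle$ on $P$ is a global maximum on $P$.

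Choose a closed ball $B$ about $x$ such that $x$ is the only maximizer of $\ell$ on $P\cap B$. For $\eps>0$, let $x_\eps$ minimize $f_{a+\eps u}$ on $X\cap B$. This function is $f_a-\eps\ell$ plus a constant. So for $y=x$ we have
\begin{equation}\label{compare}
0\leq f_a(x_\eps)-f_a(y)\leq\eps\,(\ell(x_\eps)-\ell(y)).
\end{equation}
Hence $x_\eps\to x$ as $\eps\to0$. For small $\eps$, the point $x_\eps$ is therefore a local minimum on $X$, and so a global one. Thus (\ref{compare}) holds for all $y\in P$. In the limit, $\ell(x)\geq\ell(y)$.

Now suppose that $P$ is not a point. Then $P=X\cap S$ for a round $2$-sphere $S$. By the claim, $P$ has no isolated point. If $P\neq S$, then $P$ is an analytic set of dimension one. Near one of its points it is an arc $y(s)$ with unit speed, and $y''(0)\neq0$ because the arc lies on $S$. Let $\nu$ be the binormal at $y(0)$ in the $3$-space containing $S$. For every $\delta>0$, the claim applies at $y(0)$ with $u=\pm\nu-\delta y''(0)$. Letting $\delta\to0$, we find that $P$ lies in a plane, and hence in a circle. An analytic subset of a circle that contains an arc is the whole circle.
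\end{proof}

The set $C$ is subanalytic. Fix a triangulation of $\real^N$ as in (A1) of the appendix, so that $C$ is a union of open simplices. Its closure $\overline C$ is a subcomplex.

\begin{prop}\label{codim}{\bf Codimension two.}
The complex $\overline C$ has dimension at most $N-2$. Let $\sigma\subset C$ be an open simplex of dimension $N-2$, and let $b\in\sigma$ be ordinary. Then $P(b)$ is a round circle. If $u$ runs once around the unit circle of $(T_b\sigma)^\perp$, then as $\eps\to0^+$ the loops $p(b+\eps u)$ converge uniformly to $P(b)$, traversed once.
\end{prop}

\begin{proof}
At an ordinary point $b$ of a simplex of dimension at least $N-1$, the set $P(b)$ lies in a line, by (\ref{perp}). By Proposition \ref{small} it is a point, so $b\notin C$. In the same way, at an ordinary point of $\sigma$ the set $P(b)$ is a circle parallel to $(T_b\sigma)^\perp$.

For small $\eps$, the points $b+\eps u$ lie outside $\overline C$. As in (\ref{compare}), we have $\langle u,p(b+\eps u)\rangle\geq\langle u,y\rangle$ for all $y\in P(b)$. So if $\eps_i\to0$ and $u_i\to u$, then $p(b+\eps_iu_i)$ tends to the unique maximizer of $\langle u,\cdot\rangle$ on $P(b)$. This gives uniform convergence.
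\end{proof}

In particular $\real^N\setminus C$, and hence $X$, is path connected.

\section{The Groups of Analytic Sets}

The two propositions in this section prove Theorem \ref{sets}. Compact analytic sets and real algebraic sets have the homotopy types of finite complexes, so the first proposition covers both.

\begin{prop}{\bf Wirtinger relations.}
Let $X$ be an analytic set with the unique local minimum property. If $\pi_1(X)$ is finitely presented, then it has a finite twisted Wirtinger presentation.
\end{prop}

\begin{proof}
Put $W:=\real^N\setminus\overline C$ and $G:=\pi_1(W)$. Put $\Gamma:=\pi_1(\real^N\setminus C)$, which $p$ identifies with $\pi_1(X)$. A {\bf meridian} is an element of $G$ represented by a small circle around an $(N-2)$-simplex of $C$, with either orientation, joined to the base point by any path. By general position, the meridians generate $G$. We write $\bar m$ for the image of $m\in G$ in $\Gamma$.

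\claim The map $G\to\Gamma$ is onto. Its kernel is generated by the meridians $m$ with $\bar m=1$.

Let $\tau$ be an open simplex disjoint from $C$, with open star $\St\tau$. The set $\St\tau\setminus C$ contracts to the barycenter of $\tau$, and $\St\tau\cap W$ is path connected. Any loop in $\real^N\setminus C$ is a product of paths, each lying in one such star. Move the break points slightly, into open $N$-simplices. Then replace each path by one in the corresponding set $\St\tau\cap W$. This shows that the map is onto.

Let $C'$ be the union of the closures of those $(N-2)$-simplices whose meridians are nontrivial in $\Gamma$. If $a\notin C$, then the nearest points of all data near $a$ lie in a contractible neighborhood of $p(a)$, and so $a\notin C'$. Thus a loop in $W$ that is trivial in $\Gamma$ bounds a disc in the open set $\real^N\setminus C'$. In general position, this disc meets $\overline C$ at finitely many points, on $(N-2)$-simplices outside $C'$. The claim follows.

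Let $R$ be the set of nontrivial images of meridians in $\Gamma$. Let $\widehat\Gamma$ be the group with one generator $[g]$ for each $g\in R$ and with the relations
\begin{equation}\label{rels}
[ghg^{-1}]=[g][h][g]^{-1},\qquad [g^{-1}]=[g]^{-1}.
\end{equation}
We also write $[1]:=1$. The rule $[g]\mapsto g$ defines a homomorphism $\widehat\Gamma\to\Gamma$.

\claim There is a homomorphism $s:G\to\widehat\Gamma$ with $s(m)=[\bar m]$ for every meridian $m$.

Form $W_2$ by adding to $W$ the open $(N-2)$-simplices of $\overline C$. Form $W_3$ by adding to $W_2$ the open $(N-3)$-simplices of $\overline C$. At each step we add a closed submanifold with contractible components. So, up to homotopy, $W_2$ is $W$ with $2$-cells attached along meridians $m_\sigma$, and $W_3$ is $W_2$ with $3$-cells attached along small linking spheres. The complement of $W_3$ has codimension at least four, so $W_3$ is $2$-connected. Hence
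$$
G\cong\pi_2(W_3,W).
$$
By the exact sequence of the triple, this is the quotient of $\pi_2(W_2,W)$ by the classes of the linking spheres, joined to the base point by arbitrary paths in $W$.

Whitehead's theorem (A2) gives generators $(w,\sigma)$ and relations for the group $\pi_2(W_2,W)$. Send $(w,\sigma)$ to $[\bar w\bar m_\sigma\bar w^{-1}]$. By (\ref{rels}), this respects the relations. It remains to check that the linking sphere of an $(N-3)$-simplex $\tau$ is sent to $1$.

Choose an ordinary point $a\in\tau$. By (\ref{perp}) and Proposition \ref{small}, $P(a)$ is a point, a circle or a $2$-sphere. Let $V$ be a small neighborhood of $P(a)$ in $X$ that deformation retracts to it. Let $B$ be a ball about $a$ with $P(b)\subset V$ for all $b\in B$. Take the linking sphere inside $B$ and transverse to the $(N-2)$-simplices. Its class is a product of generators and their inverses, one for each intersection point. Their boundaries $m_1,\dots,m_k$ are meridians in $B\cap W$ whose product is trivial in $\pi_1(B\cap W)$. We carry them to the base point along a common path. The sphere is then sent to $[\bar m_1]\cdots[\bar m_k]$.

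If $V$ is simply connected, each factor is $1$. Otherwise $P(a)$ is a circle. We may assume that $V$ misses the axis of this circle, which is an affine subspace of codimension two. The winding number about the axis then identifies $\pi_1(V)$ with $\ints$. By Proposition \ref{codim}, each $p(m_i)$ is freely homotopic in $V$ to a round circle. Its winding number $n_i$ is $0$, $1$ or $-1$, because a round circle projects to an ellipse, possibly degenerate. Also $\sum n_i=0$. Let $c\in\Gamma$ be the image of the generator of $\pi_1(V)$, so that $\bar m_i=c^{n_i}$. The nontrivial factors are $[c]$ and $[c]^{-1}$, in equal numbers. This proves the claim.

By the first claim, $s$ descends to $\Gamma$. It is inverse to $\widehat\Gamma\to\Gamma$. So (\ref{rels}) is a twisted Wirtinger presentation of $\Gamma$.

Finally we make the presentation finite. By (\ref{rels}), the classes of $R$ under conjugation and inversion form a basis of $H_1(\Gamma;\ints/2)$, so there are finitely many. Choose a finite subset of $R$ that generates $\Gamma$ and meets every class. Every other generator equals $wx^{\pm1}w^{-1}$, with $x$ in this subset and $w$ a word in it. Eliminating those generators keeps the relations in twisted Wirtinger form. Since $\Gamma$ is finitely presented, finitely many of the relations suffice.
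\end{proof}

For the converse we start from the complement of a tube around a surface. This set has a boundary, so it is not analytic. We replace it by a thin shell with a cusp along the boundary. Then we multiply by spheres whose curvature dominates the error.

\begin{prop}{\bf Realization.}
Every group $\Gamma$ with a finite twisted Wirtinger presentation is the fundamental group of a compact analytic set in $\real^{16}$ with the unique local minimum property.
\end{prop}

\begin{proof}
Identify the open unit ball $B\subset\real^4$ with an open hemisphere by the map $x\mapsto\hat x:=(x,\sqrt{1-|x|^2})$. By (A3) there is a closed analytic surface $Y$ in $\{|x|<1/2\}$ whose complement has group $\Gamma$. Let $T$ be the open tube around $Y$ with small radius $r$ in the spherical metric. Put
$$
D:=\{|x|\leq1/2\}\setminus T.
$$
Then $\pi_1(D)=\Gamma$, and $\partial D$ is analytic. Let $\phi$ be an analytic defining function for $D$, as in (A4). For small $\eps>0$, put $h:=\eps\phi^{5/2}$ on $D$ and $h:=0$ on $B\setminus D$. Then $h$ is of class $C^2$. Both $h$ and its gradient vanish outside $\Int D$.

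Put $e:=(1,1,1,1)/2$ and $t(x):=\sqrt{1-|x|^2-h(x)^2}$. For $x\in D$ and a unit vector $u\perp e$ in $\real^4$, put
$$
\rho:=t(x)\,e+h(x)\,u.
$$
For small $\eps$, the entries $\rho_i$ are positive. Let $X$ be the set of all points
$$
(x,\rho_1z_1,\dots,\rho_4z_4)\in\real^4\times(\real^3)^4,
$$
where $x$ and $u$ are as above and the $z_i$ are unit vectors.

Near $X$, the lengths $\rho_i$ of the last four blocks are analytic functions, and $X$ is cut out by the equations
\begin{equation}\label{cut}
|x|^2+|\rho|^2=1,\qquad |\rho|^2-\langle\rho,e\rangle^2=\eps^2\phi(x)^5.
\end{equation}
So $X$ is a compact analytic set. In the notation of (A5), it is homeomorphic to $D_3\times(S^2)^4$. Hence $\pi_1(X)=\Gamma$.

Since $X$ lies in the unit sphere, minimizing $f_a$ means maximizing $\langle a,\cdot\rangle$. Write $a=(b,w_1,\dots,w_4)$, and write
$$
(|w_1|,\dots,|w_4|)=\beta e+v,\qquad v\perp e.
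$$
Assume that every $w_i$ is nonzero. Then $\beta>0$ and $|v|\leq2\beta$. Let $c\in B$ be the point for which $\hat c$ is proportional to $(b,\beta)$. Assume also that $v\neq0$ and $c\notin Y$. These assumptions hold for a dense set of data.

At a local maximum we must have $z_i=w_i/|w_i|$. We must have $u=v/|v|$ if $h(x)>0$, and we may take this $u$ if $h(x)=0$. So the point is determined by $x$, and $x$ is a local maximum on $D$ of
$$
F(x):=\langle b,x\rangle+\beta\,t(x)+|v|\,h(x).
$$
Compare $F$ with $F_0(x):=\langle(b,\beta),\hat x\rangle$. The Hessian of $F_0$ is at most $-\beta I$. The Hessian of $F-F_0$ is $O(\eps\beta)$, with a constant independent of $a$. So we can fix $\eps$ such that $F$ is strictly concave on $B$ for all our data. Outside $\Int D$, the functions $F$ and $F_0$ have the same values and gradients.

\claim If $x\in\partial D$ is a local maximum of $F$ on $D$, then $c\notin\Int D$, and $x$ is determined by $c$.

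The function $F_0$ is a positive multiple of the cosine of the spherical distance to $\hat c$. By the first order condition, $\hat c$ lies on the outward normal geodesic from $\hat x$, at some distance $s\in[0,\pi)$. If $|x|=1/2$, then since $\hat c$ is in the hemisphere we get $|c|\geq1/2$ and $x=c/(2|c|)$.

Now let $x\in\partial T$. Parameterize the normal circle of $Y$ through $x$ by an angle $\theta$, with $\theta=0$ at $x$. On this circle, $F$ is a constant plus a positive multiple of $\sin(r-s)\cos\theta$. Hence $s\leq r$. So $c$ lies in $\overline T\setminus Y$, and $x$ is its radial projection to $\partial T$. This proves the claim.

If there is a local maximum on $\partial D$, then by the claim $c$ is a critical point of $F$. By strict concavity it is the only one, so there is no local maximum in $\Int D$. If there is no local maximum on $\partial D$, then strict concavity allows only one in $\Int D$. In both cases the local maximum is unique.
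\end{proof}

\remarkr The same proof works with $B$ a disc in $\real^2$ and $Y$ a set of $g$ points. Then $D$ is bounded by ellipses, and $D=\{\phi\geq0\}$ for a polynomial $\phi$. Multiplying the versions of the second equation in (\ref{cut}) obtained from all sign changes of the $\rho_i$ gives a polynomial equation. For small $\eps$ this adds no points of the unit sphere, since mixed signs make the left side at least $|\rho|^2/4$. So the free group of rank $g$ occurs for a compact \emph{algebraic} set.

\section{The Groups of Analytic Manifolds}

In this section $M$ is as in Theorem \ref{manifolds}. We collect all the critical points in the set
$$
E:=\{(x,a)\in M\times\real^N: a-x\perp T_xM\},\qquad \Phi(x,a):=a.
$$
This is a copy of the normal bundle, and it is a connected analytic manifold of dimension $N$. For $q=(x,a)\in E$, the Hessian of $f_a$ at $x$ is
$$
H(q)=I-S(q).
$$
Here $S(q)$ is the shape operator, which is symmetric and linear in $a-x$. The kernel of $d\Phi$ is $\ker H\times\{0\}$, and the image of $d\Phi$ contains the normal space at $x$. (See Milnor(1963), Section 6.)

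Let $\Sigma\subset E$ be the set where $H$ has nullity exactly one. It is an analytic hypersurface, because the vanishing eigenvalue has nonzero derivative when $a-x$ is scaled. The restriction of $\Phi$ to $\Sigma$ has rank $N-2$ where $\ker d\Phi$ is tangent to $\Sigma$, and rank $N-1$ elsewhere. Call a point of $\Sigma$ {\bf circular} if this rank is $N-2$ on a neighborhood of the point.

The next proposition is a version of the classical facts that curvature lines of Dupin type are circles and are complete. (Compare Reckziegel(1979).)

\begin{prop}\label{circle}{\bf Critical circles.}
Let $(x,b)$ be circular. Let $\Pi$ be the plane orthogonal to $d\Phi(T\Sigma)$ at this point. Let $\gamma$ be the circle through $x$, parallel to $\Pi$, with center
\begin{equation}\label{center}
c=x+\pr_\Pi(b-x).
\end{equation}
Then $c\neq x$ and $\gamma\subset M$. The function $f_b$ is constant on $\gamma$, and $(y,b)\in\Sigma$ for every $y\in\gamma$. The tangent to $\gamma$ spans $\ker H(y,b)$.
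\end{prop}

\begin{proof}
By the rank theorem, $\Sigma$ is locally parameterized as $(y(a,\theta),a)$. Here $a$ ranges over a submanifold $V\subset\real^N$ of codimension two, and $\theta$ ranges over an interval. Since $y(a,\theta)$ is critical for $f_a$, the value $f_a(y(a,\theta))$ does not depend on $\theta$. Its derivative along $w\in T_aV$ is $\langle a-y(a,\theta),w\rangle$. So the arc $y(a,\cdot)$ lies on a sphere about $a$ and in a plane orthogonal to $T_aV$. It is therefore part of a circle $\gamma_a$, which depends smoothly on $a$, and $\gamma_b=\gamma$.

The set $E$ is closed and analytic, and it contains an arc of $\gamma_a\times\{a\}$. So it contains the whole circle. Let $y\in\gamma$. The image of $d\Phi$ at $(y,b)$ then contains $T_bV=\Pi^\perp$. It also contains the normal vector $b-y$, whose component in $\Pi$ is $c-y\neq0$. Hence the nullity is at most one. The tangent to $\gamma$ lies in the kernel, because $\Phi$ is constant on $\gamma\times\{b\}$.
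\end{proof}

Let $q=(x,a)\in E$, and let $\kappa$ be a simple nonzero eigenvalue of $S(q)$. Its {\bf focal point} is
$$
b:=x+(a-x)/\kappa,
$$
and $(x,b)\in\Sigma$. We call $\kappa$ {\bf circular} if $(x,b)$ is circular. In that case we call $\gamma$ the circle of $\kappa$.

Let $E^\circ$ be the set where the number of distinct nonzero eigenvalues of $S$ is as large as possible. This number is the dimension of the span of $S,S^2,\dots,S^n$. So the complement of $E^\circ$ is a proper analytic subset of $E$.

The use of circles to complete critical points in the next proof goes back to Bott and Samelson(1958) and Thorbergsson(1983).

\begin{prop}\label{generate}{\bf Generators.}
The group $\pi_1(M)$ is generated by circles, joined to the base point by paths. Each of them is the circle of the largest eigenvalue of $S(q)$, for some $q\in E^\circ$ at which that eigenvalue is circular.
\end{prop}

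\begin{proof}
\claim If $(x,b)\in\Sigma$ and $H(x,b)$ is positive semidefinite, then $(x,b)$ is circular.

By (\ref{ray}), $x$ is a local minimum for every data point strictly between $x$ and $b$. By Proposition \ref{global} and continuity, $x\in P(b)$. Work in local coordinates on $M$, and let $v$ be a unit vector spanning the kernel of the Hessian matrix. Since $x$ is a minimum and $D^2f_b(v,v)=0$, we have $D^3f_b(v,v,v)=0$. This number is the derivative, in the direction $(v,0)$, of the vanishing eigenvalue of the Hessian matrix. So $(v,0)$ is tangent to $\Sigma$. The hypothesis also holds at all nearby points of $\Sigma$, and the claim follows.

By Sard's theorem we can choose $a\notin C$ such that $f_a$ is a Morse function and $\Phi^{-1}(a)\subset E^\circ$. There is only one local minimum, so the sublevel sets are connected. Let $x$ be a critical point of index one. Then $S(x,a)$ has exactly one eigenvalue $\kappa>1$, counted with multiplicity. By the claim, $\kappa$ is circular. If $b$ is its focal point, then $a=x+\kappa(b-x)$. So by (\ref{ray}), on the circle of $\kappa$ we have
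$$
f_a(y)=f_a(x)-(\kappa-1)|y-x|^2/2.
$$
This circle runs once through the $1$-handle at $x$, and otherwise it stays below the level of $x$. It therefore supplies the new generator of the fundamental group that this handle contributes. Handles of higher index contribute no generators.
\end{proof}

An eigenvalue that is largest at one point need not be largest elsewhere. We now follow it, and its circle, through its crossings with other eigenvalues.

\begin{prop}\label{transport}{\bf Transport of circles.}
Let $q(t)=(x(t),a(t))$, $0\leq t\leq1$, be an analytic path in $E$ with both ends in $E^\circ$. Let $\kappa(t)$ be an analytic branch of the eigenvalues of $S(q(t))$, as in (A6). If $\kappa(0)$ is circular, then so is $\kappa(1)$. Their circles are joined by a continuous family of loops in $M$, with the loop at time $t$ based at $x(t)$.
\end{prop}

\begin{proof}
The branch is simple and nonzero at $t=0$. By analyticity, this remains so except at finitely many times, which we call exceptional. The time $t=1$ is not exceptional. Otherwise $S(q(t))$ would have more distinct nonzero eigenvalues for $t$ just below $1$ than at $t=1$.

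Fix $t_0\in[0,1]$ and an analytic chart of $E$ around $q(t_0)$. Put $\chi(q,\lambda):=\det(\lambda I-S(q))$. The pairs $(q,\lambda)$ with $\lambda$ a simple nonzero eigenvalue of $S(q)$ form a manifold on which $q$ is a local coordinate. On this manifold consider the functions
$$
\frac{A(q,\lambda)}{(\lambda\,\partial_\lambda\chi(q,\lambda))^k},
$$
where $k\geq0$ and $A$ is analytic on the product of the chart with $\real$. They form a ring. The ring is closed under differentiation in the coordinates of $q$, since $\partial_i\lambda=-\partial_i\chi/\partial_\lambda\chi$. It contains the components of the focal point $b=x+(a-x)/\lambda$. Along the curve $(q(t),\kappa(t))$, all its members are meromorphic functions of $t$ on one fixed interval about $t_0$.

The map $(q,\lambda)\mapsto(x,b)$ is a submersion to $\Sigma$, since scaling $b-x$ by a constant gives a local right inverse. So $\kappa(t)$ is circular if and only if the minors of order $N-1$ of the Jacobian matrix $Db$ vanish near $q(t)$. By analyticity, this says that the minors and all their derivatives vanish at $q(t)$. All these functions belong to the ring. If they vanish along the curve for an interval of times near $t_0$, then they vanish at all nonexceptional times near $t_0$. Starting from $t=0$, we conclude that $\kappa(t)$ is circular at every nonexceptional time.

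The plane $\Pi(t)$ is orthogonal to the image of $Db$. Let $J(t)$ consist of $N-2$ columns of $Db$ that are independent for $t\neq t_0$ near $t_0$. Then $\pr_\Pi=I-J(J^TJ)^{-1}J^T$ is meromorphic. By (\ref{center}), the center $c(t)$ is meromorphic too. It is bounded, because the circle lies in the compact set $M$. Hence $c(t)$ extends continuously across the exceptional times. Let $v(t)$ be an analytic unit eigenvector for $\kappa(t)$. The required loops are
$$
\theta\mapsto c(t)+(\cos\theta)\,(x(t)-c(t))+(\sin\theta)\,|x(t)-c(t)|\,v(t).
$$
They lie in $M$ at the exceptional times as well, because $M$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{manifolds}]
For $q=(x,a)\in E^\circ$, list the circular eigenvalues as $\kappa_1>\dots>\kappa_d$, where $d\leq n$. Let $g_1,\dots,g_d\in\pi_1(M,x)$ be the classes of their circles, and put
$$
R(q):=\{g_1^{\pm1},\dots,g_d^{\pm1}\}.
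$$

\claim The set $R(q)$ is invariant under conjugation, and it generates $\pi_1(M,x)$.

Let $q'=(x',a')\in E^\circ$. Any path in $M$ from $x$ to $x'$ is homotopic to the projection of a piecewise analytic path from $q$ to $q'$ with corners in $E^\circ$. By Proposition \ref{transport}, the change of base point along the path carries $R(q)$ onto $R(q')$. Taking $q'=q$ gives the invariance. It also follows that $R(q)$ contains all the generators of Proposition \ref{generate}.

So $\pi_1(M,x)$ is generated by $d$ elements. It acts on $R(q)$ by permutations that commute with inversion, and there are at most $2^dd!$ of these. The kernel of the action is the center. This gives the bound on the index.

\claim Each $g_j$ normalizes the subgroup $\langle g_1,\dots,g_{j-1}\rangle$.

Let $b$ be the focal point of $\kappa_j$, and let $y(\theta)$ run around its circle, starting at $x$. Then
$$
q(\theta):=\bigl(y(\theta),\ y(\theta)+\kappa_j(b-y(\theta))\bigr)
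$$
is an analytic loop in $E$, based at $q$. We have $S(q(\theta))=\kappa_jS(y(\theta),b)$. By Proposition \ref{circle}, the constant $\kappa_j$ is a \emph{simple} eigenvalue of $S(q(\theta))$ for every $\theta$. So the branches that start above $\kappa_j$ stay above it. By Proposition \ref{transport}, conjugation by $g_j$ permutes $\{g_1^{\pm1},\dots,g_{j-1}^{\pm1}\}$. This proves the claim.

We thus have a chain
$$
\langle g_1\rangle\trianglelefteq\langle g_1,g_2\rangle\trianglelefteq\dots\trianglelefteq\langle g_1,\dots,g_d\rangle=\pi_1(M,x).
$$
Each generator in Proposition \ref{generate} is $g_1$ for some $q$. Hence $\pi_1(M)$ is generated by subnormal cyclic subgroups, and so is its finite quotient by the center. In a finite group, every subnormal nilpotent subgroup lies in the Fitting subgroup, which is nilpotent. So the quotient is nilpotent, and therefore $\pi_1(M)$ is nilpotent.
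\end{proof}

\example Let $M$ be the symmetric $3$ by $3$ matrices with three prescribed distinct eigenvalues. At a diagonal matrix, for a generic normal vector, all three eigenvalues of $S$ are circular. Their circles come from conjugating by rotations in the three coordinate planes. The group is the quaternion group of order eight, and $R(q)=\{\pm i,\pm j,\pm k\}$. So the group in Theorem \ref{manifolds} need not be abelian.

\section{The Groups of Smooth Manifolds}

Without analyticity, a set of nearest points can be a sphere with holes, and Proposition \ref{small} fails. This lets us drill out any polyhedron of codimension two, and not only a surface. We begin with a criterion.

\begin{prop}\label{criterion}{\bf A criterion for hypersurfaces of revolution.}
Let $\psi$ be a continuous function on $\real^m$ such that $D:=\{\psi\geq0\}$ is compact and nonempty. Assume that $\psi$ is $C^\infty$ near $D$ and that $0$ is a regular value. Assume that for each $x_0\in D$ there are a number $c$ and a unit vector $v\perp\nabla\psi(x_0)$ such that $D^2\psi(x_0)(v,v)=2c$ and, for all $x\in D$,
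\begin{equation}\label{sandwich}
-|x-x_0|^2\leq\psi(x)-\psi(x_0)-\langle\nabla\psi(x_0),x-x_0\rangle\leq c\,|x-x_0|^2.
\end{equation}
Let $k\geq2$, and let
$$
M:=\{(x,z)\in D\times\real^k:|z|^2=\psi(x)\}.
$$
Then $M$ is a compact $C^\infty$ hypersurface. Every local minimum and every local maximum of every $f_a$ on $M$ is global.
\end{prop}

\begin{proof}
At $w_0=(x_0,z_0)\in M$, the vector $\nu:=(\nabla\psi(x_0),-2z_0)$ is nonzero. So $M$ is a smooth hypersurface with normal $\nu$. Let $\Delta(x)$ be the middle term of (\ref{sandwich}). For $w=(x,z)\in M$ with $w\neq w_0$, we have
$$
Q(w):=\frac{\langle\nu,w-w_0\rangle}{|w-w_0|^2}=\frac{|z-z_0|^2-\Delta(x)}{|z-z_0|^2+|x-x_0|^2}.
$$
By (\ref{sandwich}), $c\geq-1$ and $Q(w)\in[-c,1]$. As $w\to w_0$ in the tangent direction $(v,0)$, we have $Q\to-c$. As $w\to w_0$ in a tangent direction $(0,u)$ with $u\perp z_0$, we have $Q\to1$.

If $w_0$ is critical for $f_a$, then $a=w_0+s\nu$ for some $s$, and
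$$
f_a(w)-f_a(w_0)=\bigl(\tfrac12-sQ(w)\bigr)\,|w-w_0|^2.
$$
At a local minimum, $\frac12-sQ$ is nonnegative at both ends of the interval $[-c,1]$. It is therefore nonnegative on the whole interval, and the minimum is global. The same argument applies to maxima.
\end{proof}

\begin{prop}\label{drill}{\bf Drilling out a polyhedron.}
Let $Y$ be a finite simplicial complex in $\real^m$, $m\geq2$, with dimension at most $m-2$. Then there is a function $\psi$ as in Proposition \ref{criterion} for which $D$ is a deformation retract of $\real^m\setminus Y$.
\end{prop}

\begin{proof}
In this proof simplices are closed. Let $p_\sigma(x)$ be the point of the simplex $\sigma$ nearest to $x$, and put $d_\sigma(x):=|x-p_\sigma(x)|$. We choose positive radii with $r_{j+1}\leq r_j/4$, write $r_\sigma:=r_{\dim\sigma}$, and require the following.
\begin{itemize}
\item[(*)] If neither of $\sigma,\tau$ contains the other, and if $d_\sigma(x)\leq3r_\sigma$ and $d_\tau(x)\leq3r_\tau$, then $\sigma\cap\tau\neq\emptyset$ and $d_{\sigma\cap\tau}(x)<r_{\sigma\cap\tau}$.
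\end{itemize}
The face $\sigma\cap\tau$ has smaller dimension than both $\sigma$ and $\tau$. So, by compactness, (*) holds if $r_0,r_1,\dots$ are chosen small enough in turn. Put
$$
U_j:=\{x\notin Y: d_\tau(x)\geq r_\tau\text{ whenever }\dim\tau<j\},\qquad U:=U_{m-1}.
$$

\claim The set $U_j$ deformation retracts to $U_{j+1}$. Hence $\real^m\setminus Y$ deformation retracts to $U$.

Let $x\in U_j$. By (*), at most one $j$-simplex $\sigma$ has $d_\sigma(x)\leq r_j$. If there is one, then $p_\sigma(x)$ is in its relative interior. Push $x$ directly away from $p_\sigma(x)$ until the distance is $r_j$. This increases the distances to all faces of $\sigma$. By (*), the moving point keeps $d_\tau>3r_\tau$ for every $\tau$ not comparable with $\sigma$. It cannot enter a simplex containing $\sigma$, since by convexity $x$ would then lie in that simplex. So it stays in $U_j$, and it ends in $U_{j+1}$. This proves the claim.

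For $x\in U$, the simplices with $d_\sigma(x)<3r_\sigma$ are nested, by (*). We call them the {\bf chain} of $x$. For each of them, $p_\sigma(x)$ is in the relative interior, so near $x$ the function $d_\sigma$ is the distance to the affine hull of $\sigma$.

Choose a convex $C^\infty$ function $\eta$ on $\real$ with $\eta(1)=2$, with $\eta'<0$ on $(-\infty,4)$ and with $\eta=0$ on $[4,\infty)$. Put
$$
\psi(x):=\eps\Bigl(1-\sum_\sigma\eta\bigl(d_\sigma(x)^2/r_\sigma^2\bigr)-\eta\bigl(L-|x|^2\bigr)\Bigr).
$$
Here $L$ is so large that the last term vanishes on a ball about the origin containing the $4r_0$-neighborhood of $Y$. The set $D=\{\psi\geq0\}$ is compact and lies in $U$, and $\psi$ is $C^\infty$ near $U$. The squared distance to a convex set has a Lipschitz gradient. So the lower bound in (\ref{sandwich}) holds if $\eps>0$ is small.

Fix $x_0\in U$ and write $p_\sigma:=p_\sigma(x_0)$. Define nonnegative numbers by
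$$
c_\sigma:=-\eps\,r_\sigma^{-2}\,\eta'\bigl(d_\sigma(x_0)^2/r_\sigma^2\bigr),\qquad c_\infty:=-\eps\,\eta'\bigl(L-|x_0|^2\bigr).
$$
Then $c_\sigma=0$ unless $\sigma$ is in the chain of $x_0$, and $c_\infty=0$ unless the chain is empty. We have
$$
\nabla\psi(x_0)=2\sum_\sigma c_\sigma(x_0-p_\sigma)-2c_\infty x_0.
$$

\claim Zero is a regular value of $\psi$, and $U$ deformation retracts to $D$.

Suppose that $\psi(x_0)\leq0$. Then one of the coefficients is positive. If it is $c_\infty$, the gradient points radially inward. Otherwise we use the identity
$$
\langle x_0-p_\sigma,x_0-p_\tau\rangle=\min(d_\sigma(x_0),d_\tau(x_0))^2>0,
$$
which holds for $\sigma$ and $\tau$ in the chain. It shows that the gradient is nonzero and increases every $d_\tau$ in the chain. So the gradient flow stays in $U$, and it meets $\{\psi=0\}$ transversally in finite time. This proves the claim.

It remains to find $c$ and $v$ for $x_0\in D$. By the convexity of $\eta$ and the inequality $d_\sigma(x)\leq|x-p_\sigma|$, we have
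$$
\psi(x)-\psi(x_0)\leq\sum_\sigma c_\sigma\bigl(|x-p_\sigma|^2-|x_0-p_\sigma|^2\bigr)-c_\infty\bigl(|x|^2-|x_0|^2\bigr).
$$
This is the upper bound in (\ref{sandwich}), with $c:=\sum c_\sigma-c_\infty$.

If the chain is empty, take a unit vector $v\perp x_0$. Otherwise let $\sigma$ be its largest simplex. Since $\dim\sigma\leq m-2$, there is a unit vector $v$ orthogonal both to $\sigma$ and to $x_0-p_\sigma$. For every $\tau$ in the chain we then have $d_\tau(x_0+sv)^2=d_\tau(x_0)^2+s^2$. In both cases
$$
\psi(x_0+sv)=\psi(x_0)+cs^2+O(s^4).
$$
So $v\perp\nabla\psi(x_0)$ and $D^2\psi(x_0)(v,v)=2c$.
\end{proof}

The last step uses complexes in which every two vertices are joined. This device is familiar from Banchoff's tight polyhedra.

\begin{proof}[Proof of Theorem \ref{smooth}]
By attaching free edges, we may assume that $K$ has $m+2$ vertices, where $m\geq j+2$ and $m\geq\dim K$. If $uv$ and $vw$ are edges and $uw$ is not, add the edge $uw$ and the triangle $uvw$. This does not change the homotopy type. Since $K$ is connected, we can repeat the step until every two vertices span an edge.

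Regard $K$ as a subcomplex of the boundary $S^m$ of the simplex on its vertices. In the barycentric subdivision of $S^m$, let $Y$ be the subcomplex spanned by the barycenters of the faces that are not in $K$. Then $S^m\setminus Y$ deformation retracts to $K$. Those faces have between $3$ and $m+1$ vertices, so $\dim Y\leq m-2$.

Remove a vertex of $K$ from $S^m$, and identify the rest with $\real^m$ by a piecewise linear homeomorphism. Apply Proposition \ref{drill} to $Y$. Then apply Proposition \ref{criterion} with $k=j+2$. By Proposition \ref{global}, the resulting hypersurface $M$ has the unique local minimum property. By (A5) and general position, each of the maps
$$
M\to D\to\real^m\setminus Y\to S^m\setminus Y\to K
$$
induces isomorphisms on $\pi_i$ for $i\leq j$.
\end{proof}

\section{Appendix: Background Results}

\noindent{\bf (A1) Triangulation.} Given finitely many subanalytic subsets of $\real^N$, there is a locally finite triangulation of $\real^N$ whose open simplices are analytic submanifolds, and in which each of the sets is a union of open simplices. In particular, a compact analytic subset of an analytic set has arbitrarily small neighborhoods that deformation retract to it. See Hironaka(1975) and Hardt(1976).

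\smallskip\noindent{\bf (A2) Whitehead's theorem.} Let $W_2$ be obtained from a path connected space $W$ by attaching $2$-cells $\sigma$ along loops $m_\sigma\in\pi_1(W)$. For $w\in\pi_1(W)$, let $(w,\sigma)$ denote the class of the cell $\sigma$ acted on by $w$. Its boundary is $wm_\sigma w^{-1}$. The group $\pi_2(W_2,W)$ is presented by the generators $(w,\sigma)$ and the relations
$$
(w,\sigma)\,(w',\sigma')\,(w,\sigma)^{-1}=(wm_\sigma w^{-1}w',\sigma').
$$
See Whitehead(1949), and Brown(1980) for an exposition.

\smallskip\noindent{\bf (A3) Groups of surfaces.} A group with a finite twisted Wirtinger presentation is $\pi_1(\real^4\setminus Y)$ for a closed smooth surface $Y$, which may be disconnected, nonorientable or empty. See Simon(1980) and Kamada(2017). One starts with unknotted, unlinked $2$-spheres, one for each generator. For the relation $x_i=wx_j^{\pm1}w^{-1}$, one attaches a tube from the $i$th sphere to the $j$th along an arc that spells $w$. By van Kampen's theorem this adds just that relation, and the two ways of matching orientations give the two signs. By Whitney's approximation theorem, a small isotopy makes $Y$ analytic.

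\smallskip\noindent{\bf (A4) Defining functions.} Let $D\subset\real^m$ be a compact domain with analytic boundary. Then there is an analytic function $\phi$ on a neighborhood of $D$ that is positive in $\Int D$, negative outside $D$, and has nonzero gradient on $\partial D$. For example, solve $\Delta\phi=-1$ with zero boundary values. Then use the Hopf maximum principle and the analyticity up to the boundary proved by Morrey and Nirenberg(1957).

\smallskip\noindent{\bf (A5) Spinning a domain.} Let $D$ be a compact connected domain with smooth boundary. Let $D_k$ be $D\times S^{k-1}$ with each sphere over $\partial D$ collapsed to a point. Then the projection $D_k\to D$ induces isomorphisms on $\pi_i$ for $i\leq k-2$. Indeed, $D_k$ is a manifold containing $\partial D$ with codimension $k$, and the complement of $\partial D$ is $\Int D\times S^{k-1}$.

\smallskip\noindent{\bf (A6) Rellich's theorem.} If a real symmetric matrix depends analytically on a parameter in an interval, then its eigenvalues and an orthonormal basis of eigenvectors can be chosen to depend analytically on the parameter. See Kato(1966), Chapter II, Section 6.

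\section{References}

\begin{itemize}

\item Banchoff, T.F. (1970) {\it The spherical two-piece property and tight surfaces in spheres}, J. Differential Geometry 4, 193-205.

\item Bott, R. and Samelson, H. (1958) {\it Applications of the theory of Morse to symmetric spaces}, Amer. J. Math. 80, 964-1029.

\item Brown, R. (1980) {\it On the second relative homotopy group of an adjunction space: an exposition of a theorem of J.H.C. Whitehead}, J. London Math. Soc. 22, 146-152.

\item Carter, S. and West, A. (1972) {\it Tight and taut immersions}, Proc. London Math. Soc. 25, 701-720.

\item Cecil, T.E. (2026) {\it Taut and Dupin submanifolds (updated version)}, arXiv:2609.12152.

\item Chi, Q.-S. (2011) {\it Taut submanifolds are algebraic}, arXiv:1102.1704.

\item Chu, M. and Driessel, K.R. (1990) {\it The projected gradient method for least squares matrix approximations with spectral constraints}, SIAM J. Numer. Analysis 27, 1050-1060.

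\item Driessel, K.R. (2007) {\it A globally convergent flow for computing the best low rank approximation of a matrix}, arXiv preprint.

\item Galaz-Garcia, F. and Radeschi, M. (2015) {\it Singular Riemannian foliations and applications to positive and nonnegative curvature}, J. Topology 8, 603-620.

\item Grove, K. and Halperin, S. (1987) {\it Dupin hypersurfaces, group actions and the double mapping cylinder}, J. Differential Geometry 26, 429-459.

\item Hardt, R.M. (1976) {\it Triangulation of subanalytic sets and proper light subanalytic maps}, Inventiones Math. 38, 207-217.

\item Hironaka, H. (1975) {\it Triangulations of algebraic sets}, Proc. Sympos. Pure Math. 29, 165-185.

\item Kamada, S. (2017) {\it Surface-Knots in 4-Space}, Springer.

\item Kato, T. (1966) {\it Perturbation Theory for Linear Operators}, Springer.

\item Khalili Samani, E. and Radeschi, M. (2022) {\it On the topology of leaves of singular Riemannian foliations}, arXiv:2203.15910.

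\item Kuiper, N.H. (1984) {\it Taut sets in three space are very special}, Topology 23, 323-336.

\item Milnor, J. (1963) {\it Morse Theory}, Princeton University Press.

\item Morrey, C.B. and Nirenberg, L. (1957) {\it On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math. 10, 271-290.

\item Palmer, D., Bommes, D. and Solomon, J. (2020) {\it Algebraic representations for volumetric frame fields}, ACM Trans. Graphics 39, Article 16.

\item Pinkall, U. and Thorbergsson, G. (1989) {\it Taut 3-manifolds}, Topology 28, 389-401.

\item Reckziegel, H. (1979) {\it Completeness of curvature surfaces of an isometric immersion}, J. Differential Geometry 14, 7-20.

\item Robinson, D.J.S. (1996) {\it A Course in the Theory of Groups}, Springer.

\item Simon, J. (1980) {\it Wirtinger approximations and the knot groups of $F^n$ in $S^{n+2}$}, Pacific J. Math. 90, 177-190.

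\item Thorbergsson, G. (1983) {\it Dupin hypersurfaces}, Bull. London Math. Soc. 15, 493-498.

\item Thorbergsson, G. (1988) {\it Homogeneous spaces without taut embeddings}, Duke Math. J. 57, 347-355.

\item Whitehead, J.H.C. (1949) {\it Combinatorial homotopy II}, Bull. Amer. Math. Soc. 55, 453-496.

\end{itemize}

\end{document}
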